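# The Price of Local Optimization in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cooperative Markov game, agents who act in sequence can reach a globally optimal policy from local action value functions, without enumerating joint actions. Existing iteration bounds for this approach grow with the number of agents. We determine how much of this growth is necessary. Consider $N$ agents with $A$ actions each, effective horizon $H$, and critics accurate to within $\xi$. For every $\xi>0$ below an inverse-polynomial threshold, the optimal number of policy evaluations for finding an $\varepsilon$-optimal policy is
$$
\Theta\Big(H\log\frac H\varepsilon\cdot\Big(1+\frac{N\log A}{\log(1/\xi)}\Big)\Big).
$$
The lower bound covers all randomized algorithms that read polynomially many critic values per decision. The matching algorithm shows that, with exact critics, the number of evaluations need not depend on $N$. Updates in the style of multi-agent PPO cannot achieve this: they need nearly $NH$ evaluations even with exact critics. Finally, we give a two-agent counterexample to the convergence guarantee stated for pessimistic multi-agent PPO.

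## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) asks a team of agents to maximize a common reward. If the team is treated as one agent, policy iteration finds an $\varepsilon$-optimal policy after $O(H\log(H/\varepsilon))$ policy evaluations, where $H=1/(1-\gamma)$. Each improvement step, however, searches through $A^N$ joint actions.

Zhao, Yang, Wang and Lee (2023) avoid this search. In their multi-agent PPO algorithm, agent $m$ conditions on the actions of agents $1,\dots,m-1$ and runs mirror descent on a local action value function $Q^{1:m}_\pi$. With exact critics and ideal updates, their bound gives $O(N^2H^4\log A/\varepsilon^2)$ iterations. They also state a guarantee for a pessimistic off-policy variant.

It is not clear how far these results can be improved. (1) Iterations: acting in sequence stretches the horizon from $H$ to $NH$, but the added transitions are known, so single-agent lower bounds do not carry over. (2) Accuracy: each of the $N$ critics makes its own errors, which may or may not have to accumulate. (3) Pessimism: critics that are fitted separately need not describe the same game.

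This paper studies the following question:

> *What must an algorithm pay for the number of agents when it optimizes through local critics?*

The answer is a trade-off between evaluations and precision. An evaluation with $b$ bits of precision can carry information past about $b/\log A$ agents, and no further.

**Our contributions.** First, we give an algorithm that improves the actions of $\ell$ agents jointly, using two evaluations of accuracy about $A^{-\ell}$. Agents at prefixes that the team does not play change their behavior to signal where a better joint action lies. Taking $\ell=N$ gives the following comparison for exact critics.

| Method | Policy evaluations | Critic values read per decision |
|---|---|---|
| Multi-agent PPO (Zhao et al., 2023) | $O(N^2H^4\log A/\varepsilon^2)$ | polynomial |
| Policy iteration on the sequential game | $O(NH\log(H/\varepsilon))$ | $A$ |
| Policy iteration over joint actions | $O(H\log(H/\varepsilon))$ | $A^N$ |
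| **Algorithm 1** | $O(H\log(H/\varepsilon))$ | polynomial |

Second, we prove a lower bound that matches this algorithm up to a universal constant, in all five parameters at once (Theorem 4.4). In particular, critics of inverse-polynomial accuracy allow the factor $N$ to be reduced by a logarithm and no more.

Third, we show that multi-agent PPO, and every other deterministic rule that uses only the history of its own local values, pays nearly the full factor $N$ even with exact critics (Theorem 4.5).

Fourth, we show that the pessimistic algorithm of Zhao et al. can stay far from optimal under single-policy concentrability, however much data it receives (Theorem 5.1). Their Theorem 5.5 therefore does not hold as stated.

**Organization.** Section 2 discusses earlier work, and Section 3 defines the model. Section 4 presents the algorithm and the lower bounds. Section 5 treats pessimism, and Section 6 concludes. All proofs are in the Appendix.

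## 2 Related Work

**Policy optimization.** Policy mirror descent converges linearly under suitable step sizes (Xiao, 2022). Johnson et al. (2023) obtained the rate $\gamma^K$ and proved it optimal for methods that move probability toward the greedy action. Theirs is the closest iteration lower bound that we know. It concerns one agent and restricts the direction of the update. Our bounds capture the dependence on $N$ and allow arbitrary directions.

**Policy optimization for MARL.** Bertsekas (2019) studied the reformulation in which agents choose one at a time. Standard policy iteration on that reformulation gives the second row of the table. Kuba et al. (2022) used an advantage decomposition to obtain monotonic improvement and convergence to Nash equilibria, and Zhao et al. (2023) combined it with conditional policies to obtain global rates. Later work proves global optimality with sparse action dependencies (Ding et al., 2025) and with beliefs over earlier actions (Matsunaga et al., 2026). We know of no earlier method for general games that avoids enumerating joint actions and uses a number of evaluations independent of $N$.

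**Lower bounds and techniques.** Hard instances that reveal one layer per round are classical in convex optimization (Nemirovski, 1994; Nesterov, 2003), and hidden action sequences are standard in RL (Du et al., 2019). Du et al. (2024) used a series of small hidden rewards to show that errors in a fixed approximation of $Q^*$ accumulate nearly linearly in the horizon. Proposition 4.6 applies this idea to critics that evaluate every policy the algorithm proposes. Our decreasing improvement threshold follows the scaling method of combinatorial optimization (Edmonds and Karp, 1972).

**Pessimism-based RL methods.** Bellman-consistent pessimism succeeds for one agent under single-policy concentrability (Xie et al., 2021). Learning equilibria in general games calls for coverage of unilateral deviations (Cui and Du, 2022). Our counterexample is fully cooperative, and its failure comes from applying pessimism separately for each agent.

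## 3 Preliminaries

### 3.1 Setup and Notations

**Setup.** A cooperative Markov game has $N$ agents, a finite state space $\mathcal S$, and an action set $\mathcal A$ of size $A\ge2$ for each agent. It has a transition kernel $P$, a reward $r:\mathcal S\times\mathcal A^N\to[0,1]$, and a discount $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$. The objective is $J(\pi)=V_\pi(s_0)$ for a fixed initial state, and $\pi_*$ is a deterministic optimal policy. A *goal* is an absorbing state with reward $1$, and a *sink* is an absorbing state with reward $0$.

**Notations.** A *node* is a pair $x=(s,\mathbf a^{1:m})$ with $0\le m\le N$. A *word* is a sequence of actions, and $xz$ is the node obtained by appending the word $z$ to $x$. At each node with $m<N$, a policy specifies a distribution $\pi(\cdot|x)$ for agent $m+1$. We abbreviate the local action value $Q_\pi^{1:m}(s,\mathbf a^{1:m})$ to $Q_\pi(x)$. It satisfies
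$$
Q_\pi(x)=\sum_a\pi(a|x)Q_\pi(xa)\quad(m<N),\qquad Q_\pi(s,\mathbf a)=r(s,\mathbf a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,\mathbf a)}V_\pi(s'),
$$
and equals $V_\pi(s)$ when $m=0$.

### 3.2 Critics and local algorithms

**Definition 3.1 (Critic).** Given a policy $\pi$, a *$\xi$-accurate critic* returns a table $\hat Q$ with entries in $[0,H]$ such that $|\hat Q(x)-Q_\pi(x)|\le\xi$ at every node with $m\ge1$. Its answer may depend on earlier calls.

This uniform guarantee implies the mean-square guarantee in Assumption 4.3 of Zhao et al. Our lower bounds therefore also hold under that assumption.

**Definition 3.2 (Local algorithm).** In rounds $k=0,\dots,K-1$, an algorithm submits a policy $\pi_k$ and receives a table $\hat Q_k$. It then outputs $\pi_K$. It is *$q$-local*, for $q\ge1$, if every distribution $\pi_k(\cdot|x)$ is computed from $k$, $x$, a shared random seed, and at most $q$ adaptively chosen entries of $\hat Q_0,\dots,\hat Q_{k-1}$.

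The entries may belong to any agent and any state, and computation is unrestricted. The algorithm has no other access to $r$ or $P$. For example, the ideal multi-agent PPO update starts from the uniform policy and sets
$$
\pi_{k+1}(a|x)\propto\pi_k(a|x)\exp\big(\hat Q_k(xa)/\beta_k\big).\tag{1}
$$
It is $AK$-local. Tree search within the critics and actors fitted to selected critic entries also fit the definition.

## 4 Optimal Local Optimization

A good joint action may be invisible to the first agents, because their critics average it with many bad ones. It becomes visible if we evaluate two policies that differ only near such actions and subtract the tables. The change must leave the values of all states untouched, since signals from different states would otherwise mix. We arrange this with the following parametrization.

**Parametrization.** Fix $\ell\in\{1,\dots,N\}$ and split the agents into $L=\lceil N/\ell\rceil$ consecutive blocks of size at most $\ell$. A *junction* is a node at which a block begins. A *plan* $p$ assigns to each junction $x$ a word $p(x)$ for that block. A policy *follows* $p$ if it plays $p(x)$ with probability one from every junction $x$.

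All policies that follow $p$ have the same values at junctions and at complete joint actions. We denote these values by $W_p$.

At a junction $x$, group the words other than $p(x)$ by the position and action of their first departure from $p(x)$. Each group is the set of leaves of a complete subtree of height less than $\ell$, which we call a *side tree*. There are at most $\ell A$ side trees. A policy can behave arbitrarily inside them and still follow $p$.

### 4.1 Policy Improvement and Evaluation

Each iteration has a current plan $p$ and a threshold $\theta>0$. Ties are broken in a fixed order.

**Policy Evaluation.** First evaluate the policy that follows $p$ and is uniform inside all side trees. Call the resulting table $\hat Q$.

For each junction $x$, set $c=\hat Q(xp(x))+2\theta$. For an internal node $y$ of one of its side trees, let $g(y)=\arg\max_a\hat Q(ya)$. Call $y$ a *beacon* if
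$$
\hat Q(yg(y))\ge c\qquad\text{and}\qquad\hat Q(yg(y))-\hat Q(y)\ge\theta/\ell.
$$
Now change the policy so that every beacon $y$ plays $g(y)$, and evaluate it. Call the second table $\hat Q'$.

**Policy Improvement.** To *descend* from a node means to follow $g$ to the end of the block. At each junction $x$, search each side tree as follows.

- If its root has $\hat Q\ge c$, descend from the root.
- Otherwise, walk down from the root, always moving to the child with the largest $\hat Q'-\hat Q$. At the first beacon on this walk, which may be the root, descend.
- If the walk reaches a leaf without meeting a beacon, the search fails.

If some search succeeds, replace $p(x)$ by the first word found.

**Lemma 4.1.** *Suppose $\xi\le\theta A^{-\ell}/(8\ell^2)$. If $p(x)$ is replaced by $z$, then $W_p(xz)\ge W_p(x)+\theta$. If $p(x)$ is not replaced, then $W_p(xz)<W_p(x)+4\theta$ for every word $z$ of the block.*

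**Algorithm.** We lower the threshold on a fixed schedule, so no exact maximization is needed.

> **Algorithm 1: Beacon Policy Iteration**
>
> **Input:** block size $\ell$, accuracy $\varepsilon\in(0,H)$.
>
> 1. Take any plan $p$ and set $E\leftarrow H$.
> 2. While $E>\varepsilon/2$:
>    - Set $\theta\leftarrow E/(5LH)$.
>    - Obtain $\hat Q$ and $\hat Q'$, and improve $p$ at all junctions.
>    - Set $E\leftarrow\big(1-\frac1{10LH}\big)E$.
>
> **Output:** a deterministic policy that follows $p$.

The plan is never stored as a table. To find $p(x)$, one replays the searches at the single junction $x$.

### 4.2 Theoretical Analysis

**Theorem 4.2 (Upper bound).** *Suppose $0\le\xi\le\varepsilon A^{-\ell}/(160N^2H)$. Algorithm 1 uses*
$$
K\le2\big\lceil10\lceil N/\ell\rceil H\log(2H/\varepsilon)\big\rceil
$$
*evaluations and is $3K\ell^2A^2$-local. Its output is $\varepsilon$-optimal at every state.*

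With exact critics we can take $\ell=N$, and the number of agents disappears from $K$. The next theorem shows that the required precision cannot be avoided, and that no finite precision removes the factor $H$.

**Theorem 4.3 (Lower bound).** *Let $\xi\in(0,1]$ and fix a $q$-local algorithm with $K$ evaluations. In each case below, there are a game and a $\xi$-accurate critic for which the inequality holds with probability at least $1/2$.*

*(a) Let $\ell=\lceil\log_A(4qNH(K+1)^3/\xi)\rceil$ and $L=\lfloor N/(2\ell)\rfloor$. If $L\ge1$, then*
$$
J(\pi_*)-J(\pi_K)\ge H\gamma^{\lceil(K+1)/L\rceil}-\xi.
$$
*Here the game is deterministic, and the critic rounds the true values down to multiples of $\xi$.*

*(b) If $A^N\ge H$, then, even for $q=\infty$,*
$$
J(\pi_*)-J(\pi_K)\ge H\gamma^{2K+3}-\xi.
$$

Together these give the main result. Let $K^*$ be the least $K$ for which some $q$-local algorithm returns an $\varepsilon$-optimal policy with probability at least $2/3$, for every game with parameters $N,A,\gamma$ and every $\xi$-accurate critic.

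**Theorem 4.4.** *Let $\gamma\ge1/2$, $A^N\ge H$ and $0<\varepsilon\le1/8$, and put $\Lambda=ANH/\varepsilon$. For all $\xi>0$ and $q$ with $\Lambda^6\le q\le1/\xi$,*
$$
K^*=\Theta\Big(H\log\frac H\varepsilon\cdot\Big(1+\frac{N\log A}{\log(1/\xi)}\Big)\Big),
$$
*where the implied constants are universal.*

To interpret the bound, fix $A$, $H$ and $\varepsilon$, and let $q$ be polynomial in $N$. If $\xi=N^{-\Theta(1)}$, the optimal number of evaluations is $\Theta(N/\log N)$. As precision increases, the product of evaluations and bits stays at $\Theta(N)$. At $\Theta(N)$ bits, local algorithms are as fast as algorithms that read entire tables.

### 4.3 Compare with Multi-Agent PPO

**Exact critics.** One might hope to gain the same speed from better step sizes in (1). Call an algorithm *anonymous* if there are maps $U_{k,m}$ such that, at every node $x$ where agent $m$ acts,
$$
\pi_k(\cdot|x)=U_{k,m}\big(\hat Q_0(x\,\cdot),\dots,\hat Q_{k-1}(x\,\cdot)\big).
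$$
The maps are deterministic and otherwise arbitrary. This class contains (1), other mirror maps, momentum, locally adaptive step sizes, and policy iteration on the sequential game.

**Theorem 4.5.** *Let $\gamma>0$, $\ell=\lceil\log_A(NH/\gamma)\rceil$ and $L=\lfloor N/\ell\rfloor\ge1$. For every anonymous algorithm and every $K$, there is a game with $K+3$ states in which, with exact critics,*
$$
J(\pi_*)-J(\pi_k)\ge H\gamma^{2\lceil(K+1)/L\rceil}\qquad\text{for all }k\le K.
$$
*A single game works for all anonymous algorithms that play uniformly as long as all their input vectors are constant across actions.*

Thus, for $\gamma\ge1/2$ and small $\varepsilon$, these rules need $\Omega(NH\log(H/\varepsilon)/\ell)$ evaluations. This is within a factor $O(\ell)$ of sequential policy iteration. By the last sentence of the theorem, it applies to (1) even if the $\beta_k$ are chosen with full knowledge of the game. Remark A.3 extends it to the stationary-distribution objective used in Section 4 of Zhao et al.

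Algorithm 1 is not anonymous. Its agents read entries at other nodes, which tells them whether their prefix departs from the plan.

**Coarse critics.** The bound of Zhao et al. sums the errors of $N$ critics. Up to a logarithm, every local algorithm with polynomial $q$ and $K$ must do so.

**Proposition 4.6.** *Let $\xi>0$ and $\ell=\lceil\log_A(2qN^2H(K+1))\rceil\le N/2$. For every $q$-local algorithm with $K$ evaluations, there are a one-state game and a $\xi$-accurate critic such that, with probability at least $1/2$,*
$$
J(\pi_*)-J(\pi_K)\ge\frac H2\min\Big\{1,\frac{N\xi}{8\ell}\Big\}.
$$

## 5 Pessimistic MA-PPO with Separate Critics

We now turn to Algorithm 2 of Zhao et al., which we recall. Agent $m$ has a class $\mathcal F^m$ of linear functions of $(s,\mathbf a^{1:m})$, with bounded weights and values in $[0,H]$. It collects $n$ samples by drawing $(s,\mathbf a)$ from a data distribution $\mu$, keeping $\mathbf a^{1:m}$, letting the later agents follow $\pi_k$, and observing $(r,s')$.

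**Policy Evaluation.** Let $\mathcal L(f',f)$ be the sample mean of $\big(f'(s,\mathbf a^{1:m})-r-\gamma f(s',\pi_k^{1:m})\big)^2$. Agent $m$ selects
$$
f_k^m\in\arg\min_{f\in\mathcal F^m}\ f(s_0,\pi_k^{1:m})+\lambda\Big(\mathcal L(f,f)-\min_{f'\in\mathcal F^m}\mathcal L(f',f)\Big).\tag{2}
$$

**Policy Improvement.** Agent $m$ applies (1) with $f_k^m$ as its critic and a constant step size $\eta=1/\beta_k$.

Let $\mathcal C$ be the largest ratio between the $L_2$ norms of a Bellman residual under the occupancy of $\pi_*$ and under the data. For features of dimension $d$, Theorem 5.5 of Zhao et al. states that a uniformly chosen iterate has suboptimality
$$
\tilde O\Big(NH^2\sqrt{\log A/K}+\mathcal CH^2(d/n)^{1/3}\Big),\tag{3}
$$
with a choice of $\lambda$ that tends to infinity with $n$.

**Theorem 5.1.** *For every $\gamma\in[0,1)$ and $\varepsilon\in(0,1/2)$, there are a two-agent game with two states, a distribution $\mu$, and linear classes of dimension at most $3$ with the following properties. The classes contain every $Q_\pi^{1:m}$ and are closed under the Bellman operators. For all $\eta>0$, $\lambda\ge4/\varepsilon$, $K$ and $n$, with probability at least $1-5Ke^{-n\varepsilon^2/32}$,*
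$$
\mathcal C\le2\qquad\text{and}\qquad J(\pi_*)-J(\pi_k)\ge1-2\varepsilon\quad\text{for all }k<K.
$$

When $K=n\to\infty$, the bound (3) tends to zero, so it cannot hold. Its proof treats all the $f_k^m$ as local values of one auxiliary game (their Lemma C.3). Such a game need not exist. In our example, the second agent's critic values the optimal first action at nearly $H$, while the first agent's critic values it at nearly $0$.

## 6 Conclusion

We have determined the number of evaluations needed to optimize a cooperative Markov game through local critics. The number of agents can be paid for in evaluations or in precision, and anonymous updates such as multi-agent PPO can pay only in evaluations. These are oracle bounds, and they do not count the cost of producing an accurate critic. Two questions remain open: the logarithmic gap for anonymous rules, and the weakest coverage condition under which separate pessimistic critics succeed.

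## A Proofs for Section 4

### A.1 The upper bound

**Proof for Lemma 4.1.** Let $u$ and $u'$ be the true values of the two evaluated policies. Both policies follow $p$, so $u=u'=W_p$ at the leaves of every side tree. Also $|c-W_p(x)-2\theta|\le\xi$.

*First claim.* A successful search passes through a node with $\hat Q\ge c$ and then follows $g$ for at most $\ell-1$ steps. Since $u(y)$ is the average of $u$ over the children of $y$, each such step lowers $u$ by at most $2\xi$. Therefore
$$
W_p(xz)\ge c-\xi-2(\ell-1)\xi\ge W_p(x)+2\theta-2\ell\xi\ge W_p(x)+\theta.
$$

*Second claim.* Suppose $W_p(xz)\ge W_p(x)+4\theta$. Then $\hat Q(xz)\ge c+\theta$. We show that the search succeeds in the side tree containing $xz$. This is immediate if its root has $\hat Q\ge c$, so assume otherwise.

On the path from the root to $xz$, take the last node with $\hat Q<c$. After it, $\hat Q$ rises by more than $\theta$ in fewer than $\ell$ steps. One of these steps rises by at least $\theta/\ell$ and ends at a value of at least $c$. The node where that step begins is a beacon.

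Put $D=u'-u$. At a leaf, $D=0$. At an internal node that is not a beacon, $D$ is the average over the children. At a beacon,
$$
D(y)=u(yg(y))-u(y)+D(yg(y))\ge\frac\theta{2\ell}+D(yg(y)).
$$
Hence $D\ge0$ throughout the side tree. By considering a beacon with no beacon above it, we get $D(\text{root})\ge A^{-\ell}\theta/(2\ell)$.

The table $\hat Q'-\hat Q$ is within $2\xi$ of $D$. So each step of the walk from a non-beacon lowers $D$ by at most $4\xi$. Since $4(\ell-1)\xi<A^{-\ell}\theta/(2\ell)$, the walk cannot reach a leaf without meeting a beacon. ∎

The next lemma shows that improvement by a threshold gives linear convergence.

**Lemma A.1.** *If every iteration of Algorithm 1 satisfies the conclusions of Lemma 4.1, then the output is $\varepsilon$-optimal at every state.*

*Proof.* For a function $W$ on junctions, define $(T_pW)(x)=W(xp(x))$ if $x$ is not in the last block. In the last block, define $(T_pW)(x)=r(xp(x))+\gamma\,\mathbb E\,W(s')$, where $s'$ is the next state. The operator $T_p$ is monotone and affine, and its iterates converge to $W_p$.

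Fix a plan that induces $\pi_*$. Let $T_*$ be its operator, $P_*$ the linear part of $T_*$, and $W_*$ its value.

For a junction $x$ of block $j\in\{0,\dots,L-1\}$, let $w(x)=1+\frac{L-j}{LH}\in[1,2]$. Then
$$
P_*w\le w-\frac1{LH}.
$$
This is an equality for $j<L-1$. For $j=L-1$, it says that $\gamma(2-\gamma)\le1$.

We claim that $W_*-W_p\le Ew$ throughout. This holds initially because $E=H$. Let $p'$ be the next plan. We have $T_{p'}W_p\ge W_p$, so monotonicity gives $W_{p'}\ge T_{p'}W_p\ge W_p$.

If the word at $x$ is replaced, then $(W_*-W_{p'})(x)\le Ew(x)-\theta$. If it is not, then $W_p(x)\ge(T_*W_p)(x)-4\theta$, and
$$
(W_*-W_{p'})(x)\le P_*(W_*-W_p)(x)+4\theta\le Ew(x)-\frac E{LH}+4\theta=Ew(x)-\theta.
$$
Since $w\le2$, we have $Ew-\theta\le(1-\frac1{10LH})Ew$. This proves the claim. At termination, $Ew\le\varepsilon$. ∎

**Proof for Theorem 4.2.** The loop runs at most $\lceil10LH\log(2H/\varepsilon)\rceil$ times, with two evaluations each. In every iteration, $\theta>\varepsilon/(10LH)$. Because $L\ell^2\le2N^2$, the hypothesis of Lemma 4.1 holds, and Lemma A.1 gives the accuracy.

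Replaying one iteration at one junction reads at most $1+\ell A(1+2\ell A)\le4\ell^2A^2$ entries. It does not require the plan at any other junction. To compute $\pi_k(\cdot|y)$, we replay at most $K/2$ iterations at the junction where the block of $y$ begins. We then read at most $A+2$ entries to test whether $y$ is a beacon. The total is at most $3K\ell^2A^2$. ∎

### A.2 Lower bounds for local algorithms

In this subsection we draw the game at random and prove each claim with probability at least $1/2$ over the game and the seed. Averaging then gives a fixed game.

**Lemma A.2.** *For each word $y$ of length less than $\ell$, fix a distribution $\pi^\circ(\cdot|y)$ and a set $G(y)\subseteq\mathcal A^{2\ell}$ of size at most $M$. Let $z$ be uniform on $\mathcal A^{2\ell}$ and let $\alpha>0$. With probability at least $1-(M+1/\alpha)A^{-\ell}$,*
$$
z\notin G(z^{1:i})\ \text{ for all }0\le i<\ell,\qquad\text{and}\qquad\prod_{i=0}^{\ell-1}\pi^\circ(z^{i+1}|z^{1:i})<\alpha.
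$$

*Proof.* Given $z^{1:i}$, the event $z\in G(z^{1:i})$ has probability at most $MA^{i-2\ell}$. These bounds sum to at most $MA^{-\ell}$. The product has mean $A^{-\ell}$, so Markov's inequality gives the remaining term. ∎

**Proof for Theorem 4.3(a).** *The game.* Let $T=\lceil(K+1)/L\rceil$. Take a chain of states $s_1,\dots,s_T$, starting at $s_1$ and followed by a goal. Each $s_t$ has an independent uniform *key* in $\mathcal A^N$. Playing the key advances along the chain, and every other joint action leads to a sink. Only the goal gives reward, so $J(\pi_*)=H\gamma^T$.

Call a node of the chain *live* if its actions agree with the key. The live nodes form one path, and all other nodes of the chain have value $0$. Choose $K+1$ disjoint segments of $2\ell$ consecutive key symbols, each inside one key. Number them $Z_0,\dots,Z_K$ backward from the goal.

Let $\mathcal E_k$ be the event that, under $\pi_k$, every live node up to and including the start of $Z_k$ has value less than $\xi$. We show that
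$$
\Pr(\mathcal E_0\cap\dots\cap\mathcal E_{k-1}\cap\mathcal E_k^c)\le\big(qN(K+1)^2+H/\xi\big)A^{-\ell}.\tag{4}
$$
By the choice of $\ell$, these bounds sum to at most $1/2$ over $k\le K$. Since $\mathcal E_K$ implies $J(\pi_K)<\xi$, the theorem follows from (4).

*A shadow run.* Fix $k$, and let $s_t$ be the state containing $Z_k$. Condition on the seed and on all key symbols outside $Z_k$. Call a table entry *secret* if it belongs to $s_t$ and its actions contain all of $Z_k$ in the correct positions. On $\mathcal E_0\cap\dots\cap\mathcal E_{k-1}$, rounding makes every non-secret entry at $s_1,\dots,s_t$ equal to $0$ in all rounds before $k$.

Define shadow tables for rounds $i<k$ recursively. They are $0$ at $s_1,\dots,s_t$. At all other states, they are the rounded values of the policy obtained by running the algorithm, at the live nodes of $s_{t+1},\dots,s_T$, on the earlier shadow tables.

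Next, for each word $y$ of length less than $\ell$, take the node obtained by appending $y$ to the start of $Z_k$. Run its round-$k$ procedure on the shadow tables, and call the result $\pi^\circ(\cdot|y)$.

Consider the entries of $s_t$ that are read by this procedure or in building the shadow tables. Let $G(y)$ be the set of words of length $2\ell$ that these entries carry in the positions of $Z_k$. Neither $\pi^\circ$ nor $G$ depends on $Z_k$, and
$$
|G(y)|\le q(KNT+1)\le qN(K+1)^2.
$$

*Comparison with the real run.* Apply Lemma A.2 to $Z_k$ with $\alpha=\xi/H$. Suppose its conclusion holds together with $\mathcal E_0,\dots,\mathcal E_{k-1}$. Then no secret entry is read in building the shadow tables.

By induction on $i<k$, the real and shadow tables of round $i$ agree at all non-secret entries. Indeed, the live nodes after $s_t$ receive the same answers in both runs, and their distributions determine all values after $s_t$.

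The procedures at the first $\ell$ nodes of $Z_k$ read no secret entry either. So $\pi_k=\pi^\circ$ at those nodes, and $\pi_k$ passes them with probability less than $\xi/H$. This gives $\mathcal E_k$ and proves (4). ∎

**Proof for Theorem 4.3(b).** *The game.* Put $M=A^N$ and $B=\lceil2(K+1)H^2/\xi^2\rceil$. Let $\rho_0$ and $\sigma_0$ be point masses on a goal and a sink. For $j=1,\dots,K+1$, level $j$ consists of the following states, all with reward $0$.

- There are $B$ *locks* with independent uniform keys in $\mathcal A^N$. The key leads to $\rho_{j-1}$, and every other joint action leads to $\sigma_{j-1}$.
- There is one *lucky* state, which always leads to $\rho_{j-1}$.
- There is one *unlucky* state, which always leads to $\sigma_{j-1}$.

Let $\rho_j$ be uniform on the locks. Let $\sigma_j$ put mass $1/M$ on the lucky state and the rest on the unlucky state. The initial state forms level $K+2$, has reward $0$, and always leads to $\rho_{K+1}$. Thus $J(\pi_*)=H\gamma^{K+2}$.

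*The critic.* The *nominal table* of round $k$ reports the true values at levels up to $k+1$. At every entry of a level $j\ge k+2$, it reports $\gamma^{j-k-1}V_{\pi_k}(\sigma_{k+1})$. From such a level, play reaches a mixture of $\rho_{k+1}$ and $\sigma_{k+1}$ after $j-k-1$ steps. So the nominal table is $\xi$-accurate whenever
$$
|V_{\pi_k}(\rho_{k+1})-V_{\pi_k}(\sigma_{k+1})|\le\xi.\tag{5}
$$
The critic returns the nominal table if (5) holds, and the true table otherwise.

*Analysis.* Consider the run that always receives nominal tables. By induction, $\pi_k$ depends only on the seed and on the keys at levels up to $k$. Let $\bar p$ be the average, over the locks of level $k+1$, of the probability that $\pi_k$ plays the key. Given $\pi_k$, this is an average of $B$ independent variables in $[0,1]$ with mean $1/M$.

The difference in (5) equals
$$
\gamma(\bar p-1/M)\big(V_{\pi_k}(\rho_k)-V_{\pi_k}(\sigma_k)\big).
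$$
By Chebyshev's inequality, (5) fails with probability at most $H^2/(B\xi^2)$. Hence, with probability at least $1/2$, it holds for all $k\le K$. In that case the nominal run is the real run.

Starting from $\sigma_{K+1}$, play visits only unlucky states and ends in the sink with probability $(1-1/M)^{K+1}\ge\gamma^{K+1}$. Therefore
$$
J(\pi_K)\le\gamma V_{\pi_K}(\sigma_{K+1})+\xi\le H\gamma^{K+2}(1-\gamma^{K+1})+\xi.\qquad∎
$$

**Proof for Theorem 4.4.** Put $b=\log_A(1/\xi)\ge6$, and note that $\Lambda\ge32$.

For the upper bound, take $\ell=\min\{N,\lfloor b/2\rfloor\}$. Then
$$
\xi\le\Lambda^{-3}A^{-\ell}\le\frac{\varepsilon A^{-\ell}}{160N^2H},\qquad\lceil N/\ell\rceil\le1+4N/b.
$$
Theorem 4.2 gives the claimed number of evaluations. This number is at most $\Lambda^2$, so the algorithm reads at most $3\Lambda^4\le q$ entries per decision.

For the lower bound, let $K=K^*\le\Lambda^2$, and put $R=\frac H2\log\frac H{2\varepsilon}\ge2$. Since $\xi\le\varepsilon$ and $\log(1/\gamma)\le2/H$, any inequality $H\gamma^t-\xi\le\varepsilon$ forces $t\ge R$.

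Theorem 4.3(b) gives $2K+3\ge R$. It also gives $K\ge1$, because $H\gamma^3\ge1/4$. Hence $K\ge R/5$.

In Theorem 4.3(a), we have $4qNH(K+1)^3/\xi\le\xi^{-4}$, so $\ell\le5b$. If $N<2\ell$, then $N/b\le10$, and the previous bound suffices. Otherwise $\lceil(K+1)/L\rceil\ge R$, which gives
$$
K+1\ge\frac{LR}2\ge\frac{NR}{40b}.\qquad∎
$$

**Proof for Proposition 4.6.** Let $L=\lfloor N/(2\ell)\rfloor$ and $\kappa=\min\{\xi/2,1/L\}$. Draw a uniform word consisting of $L$ segments of length $2\ell$. Let $h(x)$ be the number of complete initial segments with which the node $x$ agrees. The game has one state and reward $r=\kappa h$. The critic returns the table $\kappa h$ whenever it is $\xi$-accurate, and the true table otherwise.

Consider the run that always receives $\kappa h$. Fix $k\le K$ and $j\le L$, and condition on the seed and the first $j-1$ segments. The table $\kappa\min\{h,j-1\}$ is then fixed. It differs from $\kappa h$ only at entries that contain segment $j$.

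Run the round-$k$ procedures on this fixed table at the nodes that extend the first $j-1$ segments by a word $y$ of length less than $\ell$. Let $\pi^\circ(\cdot|y)$ be the output. Let $G(y)$ be the words that the entries read carry in the positions of segment $j$. Apply Lemma A.2 with $M=q$ and $\alpha=1/(2LH)$. The total failure probability over $k$ and $j$ is at most
$$
(K+1)L(q+2LH)A^{-\ell}\le1/2.
$$

Outside the failure event, every $\pi_k$ completes each segment from its start with probability less than $\alpha$. Then $J(\pi_k)\le H\kappa L\alpha=\kappa/2$. Also, the expected final value of $h$ from a node $x$ lies between $h(x)$ and $h(x)+1+\alpha L$. Hence
$$
0\le Q_{\pi_k}(x)-\kappa h(x)\le2\kappa\le\xi,
$$
so this run is the real run. Finally, $J(\pi_*)=H\kappa L$, so the gap is at least $H\kappa L/2$. The claim follows from $L\ge N/(4\ell)$. ∎

### A.3 The lower bound for anonymous algorithms

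**Proof for Theorem 4.5.** We build a chain of tests. Failing a test leads to a lottery that has exactly the same value as passing, until the later agents have learned to pass their own test.

*The game.* Form $L$ consecutive groups of $\ell$ agents, and ignore any remaining agents. Assign tests $1,2,3,\dots$ to groups $L,L-1,\dots,1,L,L-1,\dots$ cyclically. Set $c_j=\gamma$ if test $j$ belongs to group $L$, and $c_j=1$ otherwise. Put $\Gamma_j=c_1\cdots c_j=\gamma^{\lceil j/L\rceil}$.

The states are a sink, a goal $t_0$, and states $t_1,\dots,t_{K+1}$ with reward $0$. Play starts at $t_{K+1}$. At $t_j$, the groups before that of test $j$ are ignored, and test $j$ is applied as follows.

- If its group does not play a word $z_j$, the next state is drawn from a law $P_j$.
- If its group plays $z_j$ and is group $L$, the next state is $t_{j-1}$.
- If its group plays $z_j$ and is not group $L$, test $j-1$ is applied to the same joint action.

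The laws depend on numbers $p_j\in[0,A^{-\ell}]$ chosen below. We specify their mass outside the sink by $P_1=0$ and
$$
P_{j+1}=c_{j+1}\Big(\frac{p_jc_j}\gamma\,\delta_{t_{j-1}}+(1-p_j)P_j\Big).
$$
Each has total mass at most $\frac{A^{-\ell}}\gamma\sum_{i\ge1}\gamma^{\lfloor i/L\rfloor}\le LHA^{-\ell}/\gamma\le1$. The remaining mass goes to the sink.

By induction on the round, an anonymous algorithm behaves identically on identical subtrees. So every occurrence of test $j$ starts at a node of value $v_j=V_{\pi_k}(t_j)$. Passing is worth $c_jv_{j-1}$, and failing is worth $e_j=\gamma\sum_iP_j(t_i)v_i$. In every round, $e_1=0$ and
$$
e_{j+1}=c_{j+1}\big(p_jc_jv_{j-1}+(1-p_j)e_j\big).\tag{6}
$$
We also use (6) to define $e_{K+2}$. Call $j$ *balanced* in a round if $e_j=c_jv_{j-1}$.

*Choice of $z_j$ and $p_j$.* Suppose the tests below $j$ are fixed. They form a closed subgame, so they determine $v_{j-1}$ in every round. For each agent of test $j$, apply its round-$(j-1)$ rule to the constant vectors whose values are $c_jv_{j-1}$ in rounds $0,\dots,j-2$.

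Let $z_j$ consist of a least likely action of each agent, and let $p_j\le A^{-\ell}$ be the product of their probabilities. For rules that are uniform on constant inputs, we can take any fixed $z_j$ and $p_j=A^{-\ell}$. This proves the last sentence of the theorem once the bound is established.

*In round $k\le K$, every $j$ with $k+2\le j\le K+2$ is balanced.* We use induction on $k$. Test $k+1$ was balanced in all earlier rounds, so its agents have seen exactly the constant vectors above. They therefore pass with probability $p_{k+1}$ in round $k$. By (6), $k+2$ is balanced.

Moreover, if a test $j$ is balanced, then $v_j=e_j$ whatever its agents do. Equation (6) then shows that $j+1$ is balanced. This completes the induction.

*The gap.* Dividing (6) by $\Gamma_{j+1}$ gives
$$
\frac{e_{j+1}}{\Gamma_{j+1}}=p_j\frac{v_{j-1}}{\Gamma_{j-1}}+(1-p_j)\frac{e_j}{\Gamma_j}.
$$
Since $v_j$ is a convex combination of $c_jv_{j-1}$ and $e_j$, induction on $j$ gives
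$$
v_j\le H\Gamma_j,\qquad\frac{e_{j+1}}{\Gamma_{j+1}}\le H\big(1-(1-A^{-\ell})^j\big).
$$
In each round $k\le K$, the index $K+2$ is balanced. Hence
$$
J(\pi_k)=v_{K+1}\le H\Gamma_{K+1}\big(1-(1-A^{-\ell})^{K+1}\big).
$$
Passing all tests earns $H\Gamma_{K+1}$. The theorem follows because $(1-A^{-\ell})^L\ge1-LA^{-\ell}\ge\gamma$. ∎

**Remark A.3.** For update (1), the bound extends to the objective $\mathbb E_{s\sim\nu_*}V_\pi(s)$, where $\nu_*$ is the stationary distribution of $\pi_*$. Build the game above for discount $\gamma^2$, with the corresponding $L$. Play it with discount $\gamma$, resetting to the initial state with probability $1-\gamma$ at every step.

This adds one constant to all values of each policy, so the iterates are unchanged. The constant is largest for $\pi_*$, and $\nu_*$ gives the initial state mass at least $1-\gamma$. The gap is therefore at least $\frac12\gamma^{4\lceil(K+1)/L\rceil}$.

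## B Proofs for Section 5

**Proof for Theorem 5.1.** *The instance.* Let $A=\lceil4H/\varepsilon\rceil+2$, $\mathcal A=\{0,\dots,A-1\}$ and $\kappa=\varepsilon/(2H)$. Every joint action at $s_0$ leads to a sink, where all features vanish. The rewards and the class $\mathcal F^2$, with parameters $(x,y,t)$, are as follows.

| Joint action $(a,b)$ | Reward | $f\in\mathcal F^2$ |
|---|---|---|
| $a=0,\ b=0$ | $1-\varepsilon$ | $x$ |
| $a=0,\ b\ne0$ | $0$ | $t$ |
| $a=1$ | $\varepsilon$ | $y$ |
| $a\ge2$ | $\varepsilon$ | $y-\kappa t$ |

A function in $\mathcal F^1$ takes a value $u$ at $a=0$ and a value $v$ at all $a\ne0$. Both classes contain all such functions with values in $[0,H]$. They can be represented with features of norm at most $1$ and weights of norm at most $4H$.

Each $Q_\pi^{1:m}$ belongs to $\mathcal F^m$. Every Bellman backup of a member equals $Q_\pi^{1:m}$, so the classes are closed. The optimal action is $(0,0)$, and $J(\pi_*)=1-\varepsilon$. Let $\mu$ be uniform on the actions $(0,0)$ and $(1,0)$ at $s_0$.

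*The invariant.* We show by induction that
$$
\pi_k^1(0)\le1/A,\qquad\pi_k^1\text{ is constant on }\{1,\dots,A-1\},\qquad\pi_k^2(0|0)\le1/A.\tag{7}
$$
This holds for the uniform policy. It implies $J(\pi_k)\le\varepsilon$, because $1/A\le\varepsilon/4$.

Assume (7) in round $k$. Let $\hat r$ be the first agent's mean observed reward at $a=0$. The rewards in this average have expectation at most $\varepsilon/4$. By Hoeffding's inequality, two things hold except with probability $4e^{-n/8}+e^{-n\varepsilon^2/32}$. First, in both datasets, the frequencies $\hat\mu_0,\hat\mu_1$ of the two support points are at least $1/4$. Second, $\hat r\le\varepsilon/2$.

Residuals vanish at the sink, and $\hat\mu_0\ge1/4$, so $\mathcal C\le2$. The minimum over $f'$ in (2) does not depend on $f$.

*The first agent.* Up to a constant, it minimizes
$$
\pi_k^1(0)u+(1-\pi_k^1(0))v+\lambda\hat\mu_0(u-\hat r)^2+\lambda\hat\mu_1(v-\varepsilon)^2.
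$$
The solution has $u\le\hat r\le\varepsilon/2$ and $v\ge\varepsilon-2/\lambda\ge\varepsilon/2$. So the update preserves the first two parts of (7).

*The second agent.* Up to a constant, it minimizes
$$
\pi_k(0,0)x+(1-\pi_k^1(0))y+\zeta t+\lambda\hat\mu_0(x-1+\varepsilon)^2+\lambda\hat\mu_1(y-\varepsilon)^2,
$$
where, by (7),
$$
\zeta=\pi_k(a=0,b\ne0)-\kappa\,\pi_k(a\ge2)\le\frac{1-\kappa(A-2)}A<0.
$$
Over the box $[0,H]^3$, the unique minimizer has $t=H$, $x\le1-\varepsilon$ and $y\ge\varepsilon-2/\lambda\ge\kappa H$. It satisfies the remaining constraint $y-\kappa t\in[0,H]$, so it is also the minimizer over $\mathcal F^2$.

Since $t>x$, the update lowers $\pi^2(0|0)$. This preserves the last part of (7). A union bound over the $K$ rounds completes the proof. ∎
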